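\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{The Depth of Graph-Independent Surrogates\\ for Fair PageRank Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prior editing makes a graph filter fair by changing its input. We ask how many filter runs a neural editor needs to find the best edit. We consider personalized PageRank on undirected graphs, a fixed number of parity penalties, and convex node-wise costs on either priors or posteriors. If utility is measured by the quadratic energy that PageRank minimizes, one network reaches root-mean-square error $\eps$ on every graph with $\operatorname{polylog}(B/\eps)$ filter runs, where $B$ bounds the problem data. The network uses PageRank at several damping factors. Its number of runs depends on neither the graph nor the original damping factor $a$, whereas standard linearly convergent methods are guaranteed this accuracy after order $(1-a)^{-1/2}\log(1/\eps)$ iterations. If utility is instead the squared posterior distance and priors are box-constrained, depth $(1-a)^{-1/2}$ suffices up to logarithmic factors. At high accuracy, this depth is also necessary on weighted graphs for networks without node identifiers. The main tool is a preconditioner for a graph Laplacian plus any positive diagonal matrix, built only from PageRank filters of the unmodified graph and node-wise masks.
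\end{abstract}

\section{Introduction}
Graph filters diffuse prior node values along edges and return posterior scores, which are then used for ranking and recommendation. The best known is personalized PageRank. Its damping factor $a\in(0,1)$ sets the reach of the diffusion, which lasts $\kappa=a/(1-a)$ hops on average.

When scores concern people, they may have to satisfy statistical parity between a protected group and everyone else. One way to achieve this is to keep the graph and the filter and to edit the priors. Tsioutsiouliklis et al.\ (2021) choose the edit by convex programming. Krasanakis and Papadopoulos (2023) propose a neural surrogate, in which a node-wise perceptron produces the edit and the filter propagates it.

Their work leaves open what such a surrogate must cost. It is trained anew for each graph and prior, which they report to take up to thousands of filter runs. Their analysis does not bound this number, and its conditions tighten with the eigenvalue ratio $(1-a)/(1+a)$. Unrolling a standard convex solver removes the training but keeps the dependence on this ratio: accelerated and splitting methods come with bounds of order at least $\sqrt\kappa\log(1/\eps)$.

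We show that this dependence can be removed entirely for one natural utility loss and that it is unavoidable for another. All results concern undirected graphs, and errors are root-mean-square errors with nodes weighted by degree. We make three contributions:
\begin{itemize}
\item[a)] We prove that nonlinear diffusion can be decoupled into few linear filter runs. The equilibrium of PageRank with any monotone node-wise feedback bounded by $B$ is computed to error $\eps$ by $\operatorname{polylog}(B/\eps)$ stages of node-wise maps and filters (Theorem~\ref{decouple}). This rests on a new preconditioner (Theorem~\ref{precond}).
\item[b)] For the energy loss, convex costs on either priors or posteriors, and a fixed number of parity penalties, we obtain one training-free network that approximates the globally optimal fair posteriors on every graph. Its depth and width are independent of the graph and of $a$ (Theorem~\ref{energy}).
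\item[c)] For the squared posterior loss with box-constrained priors, we show that depth $\sqrt\kappa$ suffices up to logarithmic factors (Theorem~\ref{square}). For $\eps\le\kappa^{-5}$, depth $\Omega(\sqrt\kappa\log(1/\eps))$ is necessary on weighted graphs when nodes have no identifiers, even with arbitrary spectral filters and unlimited width (Theorem~\ref{lower}).
\end{itemize}

\section{Background and Related Work}
Subsection~\ref{filters} fixes our conventions for graph filters, Subsection~\ref{networks} defines the networks we study, and Subsection~\ref{related} reviews earlier work. Table~\ref{notation} collects the notation.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l}
\textbf{Notation}&\textbf{Interpretation}\\\hline
$x[v]$ & Value of signal $x$ at node $v$; products and functions of signals are node-wise\\
$\pi[v]$ & Degree of $v$ divided by the sum of all degrees\\
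$\ip xy$, $\|x\|$ & $\sum_v\pi[v]x[v]y[v]$ and the corresponding norm\\
$\|x\|_\infty$ & $\max_v|x[v]|$\\
$P$, $L$ & One-hop average $D^{-1}A$ and Laplacian $I-P$\\
$\E(x)$ & $\ip x{Lx}=\frac12\sum_{u,v}\pi[u]P[u,v](x[u]-x[v])^2$\\
$X\preceq Y$ & $\ip x{Xx}\le\ip x{Yx}$ for all $x$\\
$q_0,r_0$ and $q,r$ & Original and edited priors and posteriors
\end{tabular}
\caption{Notation. A signal used as an operator stands for its diagonal matrix.}
\label{notation}
\end{table}

\subsection{Graph filters}\label{filters}
A graph is a finite symmetric matrix $A$ of non-negative weights, with loops allowed, whose degree matrix $D$ has a positive diagonal. The Laplacian $L$ is self-adjoint for $\ip\cdot\cdot$ and has spectrum in $[0,2]$. For $s>0$, the matrix
\[
F_s=s(L+s)^{-1}
\]
is the PageRank filter with damping factor $1/(1+s)$. It is self-adjoint and stochastic, meaning that it is non-negative with unit row sums. The filter to be made fair is
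\[
F=(1-a)(I-aP)^{-1}=(I+\kappa L)^{-1},\qquad r=Fq .
\]
Column-wise and symmetric normalization describe the same filter in other coordinates. Their priors and posteriors are ours multiplied by $D$ and by $D^{1/2}$, respectively.

\subsection{Filter networks}\label{networks}
Predict-then-propagate architectures separate node-wise computation from linear diffusion (Klicpera et al., 2019). We allow this pattern to repeat.

\begin{definition}
A \emph{filter network} acts on a matrix with one row per node. Each stage applies one continuous map to every row, and then applies to each column one of the operators $I$, $P$, $F_s$ (for some $s>0$), or the global mean $x\mapsto\ip1x\,1$. A last row-wise map gives the output. The \emph{depth} is the number of stages and the \emph{width} is the largest number of columns.
\end{definition}

The number of filter runs is at most depth times width. All four operators are stochastic. If input rows lie in a compact set, all intermediate rows therefore lie in a compact set that does not depend on the graph. By uniform continuity and universal approximation, the row-wise maps can then be replaced with ReLU perceptrons, also independent of the graph, at an arbitrarily small extra error. We do not count the neurons of these perceptrons.

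\subsection{Earlier work}\label{related}
\paragraph{Fair filtering.} Tsioutsiouliklis et al.\ (2021) minimize the squared change of PageRank scores over fair restart distributions. Kariotakis and Konar (2026) also pose fair PageRank as a constrained optimization problem. We take from Krasanakis and Papadopoulos (2023) the idea of a neural prior editor built around the filter, but we use none of their theorems. For condition number $K$, splitting methods converge in $O(\sqrt K\log(1/\eps))$ iterations (Lions and Mercier, 1979; Giselsson and Boyd, 2017). As functions of the priors, our two utility losses have condition numbers of order $\kappa$ and $\kappa^2$. The resulting baselines are $\sqrt\kappa\log(1/\eps)$ and $\kappa\log(1/\eps)$ stages.

\paragraph{Multilevel methods.} Our preconditioner has the additive form of Bramble, Pasciak and Xu (1990), and we analyse it by the stable decomposition argument of Xu (1992). Kornhuber and Yserentant (1994) treat domains that coarse meshes do not resolve, and averaging a potential over scales goes back to Fefferman (1983). These works rely on Euclidean geometry, of which we assume none. We also use the standard ground state identity on graphs (Keller, Lenz and Wojciechowski, 2021). Fast Laplacian solvers (Spielman and Teng, 2014) handle arbitrary graphs, but they build auxiliary graphs, which a filter network cannot do.

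\paragraph{Nonlinear diffusion.} Smoothing followed by path-following Newton steps is classical (Chen and Mangasarian, 1996; Hinterm\"uller and Kunisch, 2006). So is the use of curvature that is stable under small entrywise changes (Bach, 2010; Cohen et al., 2017). We combine these ideas with the maximum principle to get an iteration count that is independent of the graph. For comparison, Vladu (2025) minimizes M-matrix quadratics in $n$ non-negative variables with about $n^{1/3}$ interior point iterations. Chen, Peng and Wang (2021) solve the Laplacian case in nearly linear time by graph reductions.

\paragraph{Limits of linear filters.} Linear propagation can separate fewer nodes than nonlinear message passing (Chen, Chen and Bruna, 2021; Verbitsky and Zhukovskii, 2023). Our lower bound combines crossed edges in the style of Cai, F\"urer and Immerman (1992), the cancellation known as Aharonov--Bohm caging (Vidal, Mosseri and Dou\c{c}ot, 1998), and the tridiagonal quadratic of Nesterov (2004).

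\section{Decoupling Nonlinear Diffusion}\label{theory}
This section makes no reference to fairness. In Subsection~\ref{linear} we emulate diffusion with node-dependent damping by ordinary PageRank filters. In Subsection~\ref{nonlinear} we reduce monotone nonlinear diffusion to a short sequence of such linear problems. All proofs are in Appendix~\ref{proofs}.

\subsection{Node-dependent damping}\label{linear}
Let $V$ be a signal with $0<V_{\min}\le V\le V_{\max}$. The matrix $(L+V)^{-1}$ describes a random walk that is absorbed at node $v$ at rate $V[v]$. Since $V$ need not commute with $L$, this matrix is in general not a graph filter.

We spread the absorption over doubling time scales and cap it after each step. Set $J=\max\{1,\lceil\log_2(V_{\max}/V_{\min})\rceil\}$ and $s_j=2^{-j}V_{\max}$. Starting from $\mu_0=V$ and $h_0=1$, define for $j=1,\dots,J$
\begin{equation}\label{masks}
p_j=(L+s_j)^{-1}\mu_{j-1},\qquad \mu_j=s_j\min\{p_j,J\},\qquad h_j=h_{j-1}e^{-p_j}.
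\end{equation}
Informally, the mask $h_j$ switches off the nodes from which the walk is unlikely to survive for time $1/s_j$.

\begin{theorem}\label{precond}
For every graph and every such $V$, the operator $Z=\sum_{j=0}^J h_j(L+s_j)^{-1}h_j$ satisfies
\[
\frac{1}{41J^4}\,(L+V)^{-1}\ \preceq\ Z\ \preceq\ (J+1)\,(L+V)^{-1}.
\]
\end{theorem}

The masks take $J$ stages to compute. After that, each application of $Z$ takes one stage.

\begin{corollary}\label{solver}
For every $V_{\min},V_{\max}$ and $\delta\in(0,\frac12]$, there is a filter network of depth $O(J^{5/2}\log(1/\delta))$ and width $O(J)$ that, on every graph, maps $(V,b)$ to a signal within distance $\delta\|b\|/V_{\min}$ of $(L+V)^{-1}b$.
\end{corollary}

\subsection{Monotone node-wise feedback}\label{nonlinear}
Give each node a convex $B$-Lipschitz function $f_v:\mathbb R\to\mathbb R$, with right derivative $\beta_v$. The inclusion
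\[
(I+\kappa L)y+\partial f(y)\ni0
\]
is the optimality condition of a strongly convex function, so it has a unique solution $y_0$. Let $\beta_\tau$ be the node-wise convolution of $\beta$ with $k_\tau(t)=e^{-|t|/\tau}/(2\tau)$, and let $y_\tau$ solve $(I+\kappa L)y+\beta_\tau(y)=0$. The Newton step for this equation is
\begin{equation}\label{newton}
N_\tau(y)=\big(\kappa L+1+\beta_\tau'(y)\big)^{-1}\big(\beta_\tau'(y)\,y-\beta_\tau(y)\big).
\end{equation}
The next lemma shows that $\tau$ can be lowered geometrically, at a rate that does not depend on the graph or on $\kappa$.

\begin{lemma}\label{path}
Let $0<\tau_*\le B$ and $\Lambda=\ln(36B/\tau_*)$. Then $\|y_{\tau_*}-y_0\|_\infty\le(\Lambda+1)\tau_*$. Moreover, set $\tau_0=12B$, $y^{(0)}=0$, and
\[
\tau_{i+1}=\max\Big\{\tau_*,\Big(1-\frac1{8\Lambda}\Big)\tau_i\Big\},\qquad y^{(i+1)}=N_{\tau_{i+1}}(y^{(i)}).
\]
All iterates satisfy $\|y^{(i)}\|_\infty\le2B$. For every $\delta\in(0,1)$, we have $\|y^{(i)}-y_{\tau_*}\|_\infty\le\delta\tau_*$ after $O(\Lambda^2+\log(1/\delta))$ steps.
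\end{lemma}

Each Newton step is a system of the kind solved in Corollary~\ref{solver}. To let one network serve all nodes, we write costs as $f(\theta[v],\cdot)$, where the features $\theta[v]$ lie in a fixed compact subset of a Euclidean space and $f$ is jointly continuous. From now on $B\ge1$ and $0<\eps\le\frac12$.

\begin{theorem}\label{decouple}
Let $f$ be convex and $B$-Lipschitz in its last argument, let $\kappa>0$, and put $\ell=\log_2(B/\eps)$. There is a filter network of depth $O(\ell^8)$ and width $O(\ell)$ with the following property. On every graph and every input $(b,\theta)$, it returns a signal $e$ such that
\[
\|F(b-e)-x^*\|\le\eps,\qquad\text{where}\quad(I+\kappa L)x^*+\partial f(\theta,x^*)\ni b .
\]
Each $e[v]$ lies between the infimum and the supremum of the slopes of $f(\theta[v],\cdot)$. The implied constants do not depend on $\kappa$.
\end{theorem}

Thus the network finds a prior edit whose linear diffusion reproduces the nonlinear equilibrium.

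\section{Surrogates of Optimal Fair Filtering}
We specify the fairness-aware objectives in Subsection~\ref{objectives}, construct surrogates for them in Subsection~\ref{upper}, and give a lower bound in Subsection~\ref{limits}.

\subsection{Fairness-aware objectives}\label{objectives}
Fix an integer $k\ge0$. With $r=Fq$ and $r_0=Fq_0$, we minimize
\begin{equation}\label{objective}
U(q)+C(q)+B\sum_{i=1}^k\big|\ip{c_i}{r}-t_i\big|,
\end{equation}
where $\|q_0\|_\infty\le B$, $|t_i|\le B$ and $\|c_i\|_\infty\le1$.

The last term expresses fairness. If a fraction $\phi$ of the nodes forms the protected group $\mathcal S$, then $c=\phi-1_{\mathcal S}$ and $t=0$ encode statistical parity of column-normalized posteriors. Further terms can fix the total score or protect more groups. When the hard constraints $\ip{c_i}r=t_i$ have Lagrange multipliers in $[-B,B]$, the penalized and constrained problems have the same solution.

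The utility loss $U$ is one of
\begin{align*}
U_{\rm en}(q)&=\tfrac12\ip{q-q_0}{r-r_0}=\tfrac12\|r-r_0\|^2+\tfrac\kappa2\,\E(r-r_0),\\
U_{\rm sq}(q)&=\tfrac12\ip{w}{(r-r_0)^2},\qquad 1\le w\le\chi .
\end{align*}
The \emph{energy loss} $U_{\rm en}$ charges for changing scores and for changing their differences across edges. It is the excess value of $\frac12\|r-q_0\|^2+\frac\kappa2\E(r)$, the objective that PageRank minimizes (Zhou et al., 2004). It also gives the metric in which the ideal editing rule $\dot q=-\nabla\mathcal L(r)$ of Krasanakis and Papadopoulos (2023) is a gradient flow. The \emph{squared loss} $U_{\rm sq}$ is Euclidean for symmetric normalization when $w=1$. For $w$ proportional to degree, it is the loss of Tsioutsiouliklis et al.\ (2021).

The node-wise cost $C$ is one of the following.
\begin{itemize}
\item A \emph{posterior cost} $\ip1{f(\theta,r)}$, with $f$ as in Theorem~\ref{decouple}. Examples are relative errors with denominators bounded away from zero, and penalties for falling below a minimum score.
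\item A \emph{prior cost} $\ip1{g(\theta,q)}$ together with the constraint $0\le q\le B$, where $g$ is continuous, and convex in its last argument. Examples are $g=0$ and the size $|q-q_0|$ of the edit.
\end{itemize}
Objective~\eqref{objective} is $1$-strongly convex in $r$, so the optimal posteriors $r^*$ are unique. A network is an \emph{$\eps$-surrogate} if, on every graph and every input $(q_0,\theta,w,c_i,t_i)$, it returns priors $\hat q$ with $\|F\hat q-r^*\|\le\eps$. For a prior cost we also require $0\le\hat q\le B$. The network may depend on $\kappa,\chi,B,\eps,k$ and on the function $f$ or $g$.

\subsection{Graph-independent surrogates}\label{upper}
Under the energy loss, a posterior cost leads directly to the inclusion of Theorem~\ref{decouple}, and a prior cost leads to it by duality. The fairness terms are handled by a continuous form of bisection on their multipliers.

\begin{theorem}\label{energy}
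For the energy loss with either a posterior cost or a prior cost, and for every damping factor, there is an $\eps$-surrogate of depth $O(\log^{8+k}(B/\eps))$ and width $O(\log(B/\eps))$. The implied constants depend only on $k$ and on the number of features.
\end{theorem}

The squared loss has condition number $O(\chi\kappa)$ relative to the energy loss. We can therefore run a splitting method in the energy metric, in which Theorem~\ref{decouple} supplies the projections.

\begin{theorem}\label{square}
For the squared loss with a prior cost and $\kappa\ge1$, there is an $\eps$-surrogate of depth $O(\sqrt{\chi\kappa}\,\ell^{9+k})$ and width $O(\ell)$, where $\ell=\log_2(\chi\kappa B/\eps)$.
\end{theorem}

\subsection{The squared loss requires depth}\label{limits}
For the lower bound we strengthen the networks. A \emph{generalized} filter network may have any width, use discontinuous row-wise maps, and apply any function of $P$ as a filter. It may also be chosen after the instance is seen, which covers training at runtime. Its input features are the original prior, the sensitive attribute and the degree of each node.

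\begin{theorem}\label{lower}
Consider the squared loss with $w=1$, priors in $[0,1]$, $g=0$, and one statistical parity term with $B=1$. For all sufficiently large $\kappa$ and every $T\ge0$, there is an instance on a weighted graph whose optimum satisfies parity exactly, and on which the output $\hat q$ of every generalized filter network of depth $T$ obeys
\[
\|F\hat q-r^*\|\ge\kappa^{-4}e^{-6T/\sqrt\kappa}.
\]
Hence, for $\eps\le\kappa^{-5}$, every $\eps$-surrogate has depth at least $\frac1{30}\sqrt\kappa\ln(1/\eps)$.
\end{theorem}

For $w=1$ and $\eps=\kappa^{-5}$, Theorems~\ref{square} and~\ref{lower} determine the depth up to a power of $\log\kappa$. Replacing the squared loss with the energy loss lowers it from about $\sqrt\kappa$ to a power of $\log\kappa$. A network that outputs posteriors directly gains at most one stage, since $I+\kappa L$ is an allowed filter.

\section{Discussion}
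We describe uses of Section~\ref{theory} outside fairness, and then the limits of our results.

\subsection{Other equilibria}
Consider the single-channel implicit graph network $x=\sigma(aPx+b)$, a special case of the model of Gu et al.\ (2020). Let $\sigma$ be nondecreasing and $1$-Lipschitz with $\sigma(0)=0$, and let $\|b\|_\infty\le1$. Then $\|x\|_\infty\le1/(1-a)$, and the equation reads
\[
(I+\kappa L)x+\frac{\sigma^{-1}(x)-x}{1-a}\ni\frac b{1-a}.
\]
The middle term is monotone, and truncating it at level $O((1-a)^{-2})$ does not change the solution. By Theorem~\ref{decouple}, this infinitely deep network is simulated at depth polylogarithmic in $1/((1-a)\eps)$.

Lemma~\ref{path} is also of use outside neural networks. It reduces the minimization of a regularized Laplacian quadratic plus convex $B$-Lipschitz node-wise costs to $O(\log^2(B/\eps))$ diagonally dominant linear systems, with entrywise error $\eps$.

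\subsection{Limitations}
Our exponents are large and we report no experiments. At $a=0.85$, plain unrolling is the better method. An entrywise guarantee for the surrogates follows on replacing $\eps$ with $\eps\min_v\sqrt{\pi[v]}$, which brings in a logarithmic dependence on the graph.

The upper bounds do not cover directed graphs, heat kernels as the base filter, nonconvex costs, or a nonsmooth posterior cost combined with bounds on priors. The lower bound uses a weighted graph with loops and two components, and it does not apply to networks with node identifiers.

\section{Conclusions and Future Work}
On undirected graphs, optimal fair prior editing for PageRank under the energy loss and convex node-wise costs has a surrogate whose number of filter runs depends on neither the graph nor the damping factor. Under the squared posterior loss with box-constrained priors, highly accurate surrogates without node identifiers need depth of order $\sqrt\kappa$, and this is attained up to logarithmic factors. It remains open whether Corollary~\ref{solver} extends to directed graphs, and whether the powers of $J$ in Theorem~\ref{precond} can be replaced with absolute constants for suitable masks.

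\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
F.~Bach (2010). Self-concordant analysis for logistic regression. \emph{Electron.\ J.\ Stat.} 4.

J.~Bramble, J.~Pasciak and J.~Xu (1990). Parallel multilevel preconditioners. \emph{Math.\ Comp.} 55.

J.-Y.~Cai, M.~F\"urer and N.~Immerman (1992). An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica} 12.

C.~Chen and O.~Mangasarian (1996). A class of smoothing functions for nonlinear and mixed complementarity problems. \emph{Comput.\ Optim.\ Appl.} 5.

L.~Chen, Z.~Chen and J.~Bruna (2021). On graph neural networks versus graph-augmented MLPs. \emph{ICLR}.

L.~Chen, R.~Peng and D.~Wang (2021). 2-norm flow diffusion in near-linear time. \emph{FOCS}.

M.~Cohen, A.~Madry, D.~Tsipras and A.~Vladu (2017). Matrix scaling and balancing via box constrained Newton's method and interior point methods. \emph{FOCS}.

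C.~Fefferman (1983). The uncertainty principle. \emph{Bull.\ Amer.\ Math.\ Soc.} 9.

P.~Giselsson and S.~Boyd (2017). Linear convergence and metric selection for Douglas--Rachford splitting and ADMM. \emph{IEEE Trans.\ Automat.\ Control} 62.

F.~Gu, H.~Chang, W.~Zhu, S.~Sojoudi and L.~El Ghaoui (2020). Implicit graph neural networks. \emph{NeurIPS}.

M.~Hinterm\"uller and K.~Kunisch (2006). Path-following methods for a class of constrained minimization problems in function space. \emph{SIAM J.\ Optim.} 17.

E.~Kariotakis and A.~Konar (2026). FairRARI: A plug and play framework for fairness-aware PageRank. arXiv:2602.08589.

M.~Keller, D.~Lenz and R.~Wojciechowski (2021). \emph{Graphs and Discrete Dirichlet Spaces}. Springer.

J.~Klicpera, A.~Bojchevski and S.~G\"unnemann (2019). Predict then propagate: Graph neural networks meet personalized PageRank. \emph{ICLR}.

R.~Kornhuber and H.~Yserentant (1994). Multilevel methods for elliptic problems on domains not resolved by the coarse grid. \emph{Contemp.\ Math.} 180.

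E.~Krasanakis and S.~Papadopoulos (2023). Graph neural network surrogates of fair graph filtering. arXiv:2303.08157.

P.-L.~Lions and B.~Mercier (1979). Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J.\ Numer.\ Anal.} 16.

Y.~Nesterov (2004). \emph{Introductory Lectures on Convex Optimization}. Kluwer.

D.~Spielman and S.-H.~Teng (2014). Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. \emph{SIAM J.\ Matrix Anal.\ Appl.} 35.

S.~Tsioutsiouliklis, E.~Pitoura, P.~Tsaparas, I.~Kleftakis and N.~Mamoulis (2021). Fairness-aware PageRank. \emph{The Web Conference}.

O.~Verbitsky and M.~Zhukovskii (2023). Canonization of a random graph by two matrix-vector multiplications. arXiv:2312.03686.

J.~Vidal, R.~Mosseri and B.~Dou\c{c}ot (1998). Aharonov--Bohm cages in two-dimensional structures. \emph{Phys.\ Rev.\ Lett.} 81.

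A.~Vladu (2025). Breaking the barrier of self-concordant barriers: Faster interior point methods for M-matrices. \emph{STOC}.

J.~Xu (1992). Iterative methods by space decomposition and subspace correction. \emph{SIAM Rev.} 34.

D.~Zhou, O.~Bousquet, T.~Lal, J.~Weston and B.~Sch\"olkopf (2004). Learning with local and global consistency. \emph{NeurIPS 16}.
\par}

\appendix
\section{Proofs}\label{proofs}

\begin{proof}[\textbf{Proof of Theorem~\ref{precond}}]
All $p_j$ and $\mu_j$ are non-negative, because $(L+s)^{-1}$ is a non-negative matrix. Write $Q(x)=\E(x)+\ip V{x^2}$.

\emph{Step 1: multiplication by a mask.} For any signals $h$ and $x$, expanding the squares gives the ground state identity
\[
\E(hx)=\tfrac12\sum_{u,v}\pi[u]P[u,v]\,h[u]h[v]\,(x[u]-x[v])^2+\ip{h\,Lh}{x^2}.
\]
Let $h=e^{-p}$ with $p\ge0$. The inequality $e^t\ge1+t$ gives $Ph\ge h(1+Lp)$, that is, $Lh\le-h\,Lp$. Since $0<h\le1$,
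\begin{equation}\label{gs}
\E(e^{-p}x)\le\E(x)-\ip{e^{-2p}Lp}{x^2}.
\end{equation}

\emph{Step 2: the upper bound.} By~\eqref{masks}, $Lp_i=\mu_{i-1}-s_ip_i$. For $j\ge1$, telescoping gives
\[
V-L(p_1+\dots+p_j)=s_jp_j+\sum_{i=1}^{j-1}s_i\max\{p_i-J,0\}.
\]
Multiply by $h_j^2$. We have $h_j^2\le e^{-2p_i}$ for $i\le j$, and $te^{-2t}\le\frac12$ for $t\ge0$. The product is therefore at most $\frac12s_j+\frac12e^{-2J}s_0\le s_j$. Hence~\eqref{gs} yields
\[
h_j(L+V)h_j\preceq L+s_j .
\]
This also holds for $j=0$, since $V\le s_0$. Inverting gives $h_j(L+s_j)^{-1}h_j\preceq(L+V)^{-1}$, and we sum over $j$.

\emph{Step 3: the spread absorption is controlled by $Q$.} For $j\ge1$ we have $\mu_j\le F_{s_j}\mu_{j-1}$ and $\mu_{j-1}\le2Js_j$. Since $F_{s_j}$ is self-adjoint,
\[
\ip{\mu_j}{x^2}\le\sum_{u,v}\pi[u]\,\mu_{j-1}[u]\,F_{s_j}[u,v]\,x[v]^2 .
\]
Write $x[v]=x[u]+(x[v]-x[u])$ and apply Minkowski's inequality. Because $I-F_s=L(L+s)^{-1}\preceq L/s$,
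\[
\sum_{u,v}\pi[u]F_{s_j}[u,v](x[u]-x[v])^2=2\ip x{(I-F_{s_j})x}\le2\E(x)/s_j .
\]
We obtain $\ip{\mu_j}{x^2}^{1/2}\le\ip{\mu_{j-1}}{x^2}^{1/2}+2\sqrt{J\E(x)}$. By induction from $\mu_0=V$,
\begin{equation}\label{hardy}
\ip{\mu_j}{x^2}\le(1+2J^{3/2})^2Q(x)\le9J^3Q(x).
\end{equation}

\emph{Step 4: the lower bound.} Given $x$, put $x_{j-1}=(1-e^{-p_j})x$ for $1\le j\le J$, and $x_J=x$. Then $\sum_{j=0}^Jh_jx_j=x$. For $t\ge0$, both $(1-e^{-t})^2$ and $te^{-2t}$ are at most $\min\{t,1\}$. Using~\eqref{gs} and $-Lp_j\le s_jp_j$, we get
\[
s_{j-1}\|x_{j-1}\|^2\le2\ip{\mu_j}{x^2},\qquad
\E(x_{j-1})\le2\E(x)+2\E(e^{-p_j}x)\le4\E(x)+2\ip{\mu_j}{x^2}.
\]
By~\eqref{hardy}, $\ip{x_j}{(L+s_j)x_j}\le40J^3Q(x)$ for $j<J$. For $j=J$ this quantity is at most $Q(x)$, since $s_J\le V_{\min}$. The sum over all $j$ is at most $41J^4Q(x)$.

Now take $x=(L+V)^{-1}b$. The Cauchy--Schwarz inequality gives
\[
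Q(x)=\ip bx=\sum_j\ip{h_jb}{x_j}\le\ip b{Zb}^{1/2}\big(41J^4Q(x)\big)^{1/2}.
\]
Thus $\ip b{(L+V)^{-1}b}=Q(x)\le41J^4\ip b{Zb}$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{solver}}]
Compute the masks and keep them as columns. The spectrum of $Z(L+V)$ lies in $[1/(41J^4),\,J+1]$. Chebyshev iteration for this interval reaches relative error $\delta$ in the norm $Q^{1/2}$ after $O(J^{5/2}\log(1/\delta))$ steps. Its coefficients depend only on the interval, and each step applies $P$ and $Z$ once. Finally, $\|x\|^2\le Q(x)/V_{\min}$ for all $x$, and $Q((L+V)^{-1}b)\le\|b\|^2/V_{\min}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{path}}]
At each node, $d\beta$ is a non-negative measure of mass at most $2B$, and
\[
\beta_\tau'(t)=\int k_\tau(t-z)\,d\beta(z),\qquad
\partial_\tau\beta_\tau(t)=-\int\frac{t-z}\tau\,k_\tau(t-z)\,d\beta(z).
\]
Put $W_\tau=1+\beta_\tau'$. The first formula gives
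\begin{equation}\label{stable}
1\le W_\tau\le1+B/\tau,\qquad W_\tau(t')\le e^{|t-t'|/\tau}\,W_\tau(t).
\end{equation}
For $\tau\le12B$, let $\Lambda_\tau=\ln(36B/\tau)>1$. Splitting the second integral at $|t-z|=\Lambda_\tau\tau$ gives
\begin{equation}\label{drift}
|\partial_\tau\beta_\tau|\le\Lambda_\tau\beta_\tau'+\Lambda_\tau e^{-\Lambda_\tau}B/\tau\le\Lambda_\tau W_\tau .
\end{equation}
We use the maximum principle in the following form. For any positive signal $W$, the matrix $(\kappa L+W)^{-1}W$ is stochastic. Indeed, the inverse is non-negative by its Neumann series, and $(\kappa L+W)1=W$.

\emph{The path moves slowly.} By the implicit function theorem, $(\kappa L+W_\tau(y_\tau))\frac{d}{d\tau}y_\tau=-\partial_\tau\beta_\tau(y_\tau)$. The maximum principle and~\eqref{drift} give $\|\frac d{d\tau}y_\tau\|_\infty\le\Lambda_\tau$. As $\tau\to0$, the smoothed costs converge uniformly to $f_v$, so strong convexity gives $y_\tau\to y_0$. Integrating $\Lambda_\tau$ over $(0,\tau_*]$ proves the first claim. Also $y_\tau=-F\beta_\tau(y_\tau)$, so $\|y_\tau\|_\infty\le B$.

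\emph{Newton steps contract.} Suppose $\|y-y_\tau\|_\infty\le\tau/4$. Let $W=W_\tau(y)$, and let $\bar W$ be the node-wise average of $W_\tau$ between $y_\tau$ and $y$. Then
\[
N_\tau(y)-y_\tau=(\kappa L+W)^{-1}W\,\big(1-\bar W/W\big)(y-y_\tau).
\]
By~\eqref{stable}, $|1-\bar W/W|\le e^{1/4}-1<0.3$. The maximum principle gives $\|N_\tau(y)-y_\tau\|_\infty\le0.3\|y-y_\tau\|_\infty$.

\emph{Induction.} We claim that $\|y^{(i)}-y_{\tau_i}\|_\infty\le\tau_i/12$. This holds for $i=0$. Between $\tau_i$ and $\tau_{i+1}$ the path moves by at most $\tau_i/8$. Hence $\|y^{(i)}-y_{\tau_{i+1}}\|_\infty\le5\tau_i/24\le\tau_{i+1}/4$, because $\tau_{i+1}\ge7\tau_i/8$. One Newton step reduces this to at most $0.075\,\tau_{i+1}$, which proves the claim and the bound $2B$. The schedule reaches $\tau_*$ after at most $\lceil8\Lambda^2\rceil$ steps, and each later step multiplies the error by at most $0.3$.
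\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{decouple}}]
Compute $Fb$ and set $f_v(t)=f(\theta[v],(Fb)[v]+t)$. Then $x^*=Fb+y_0$. The functions $\beta_\tau=f_v*k_\tau'$ and $\beta_\tau'=(f_v*k_\tau-f_v)/\tau^2$ are continuous in $(\theta[v],(Fb)[v],t)$, so they are allowed row-wise maps.

Apply Lemma~\ref{path} with $\tau_*=\eps^2/(100B)$, for which $(\Lambda+1)\tau_*\le\eps/2$. Put $\eta=\eps\tau_*/(4B)$. After $M=O(\ell^2)$ steps, $\|y^{(M)}-y_{\tau_*}\|_\infty\le\eta$.

The network follows the same schedule. It solves each system~\eqref{newton} by Corollary~\ref{solver}, and clips the result to $[-2B,2B]$. Call its iterates $\hat y^{(i)}$. Each system has $V=W_\tau/\kappa$, which lies between $1/\kappa$ and $(1+B/\tau_*)/\kappa$. So $J=O(\ell)$ whatever $\kappa$ is. The error of one solve is at most $\delta$ times the norm of its right-hand side $R_\tau(y)=\beta_\tau'(y)y-\beta_\tau(y)$.

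These errors are small only in mean square, so we compare with the exact iterates. For $y=y^{(i)}$, $\hat y=\hat y^{(i)}$ and $\tau=\tau_{i+1}$,
\[
\big(\kappa L+W_\tau(\hat y)\big)\big(N_\tau(\hat y)-y^{(i+1)}\big)=R_\tau(\hat y)-R_\tau(y)+\big(W_\tau(y)-W_\tau(\hat y)\big)y^{(i+1)} .
\]
The inverse of the operator on the left has norm at most $1$, and $\|y^{(i+1)}\|_\infty\le2B$. The function $\beta_\tau'$ is bounded by $B/\tau_*$ and is $B/\tau_*^2$-Lipschitz. Clipping does not increase the distance to $y^{(i+1)}$. Hence there is $\Gamma=(B/\eps)^{O(1)}$, with $\Gamma\ge2$, such that
\[
\|\hat y^{(i+1)}-y^{(i+1)}\|\le\Gamma\big(\|\hat y^{(i)}-y^{(i)}\|+\delta\big).
\]
Taking $\delta=\eta\,\Gamma^{-M-1}$ gives $\|\hat y^{(M)}-y^{(M)}\|\le\eta$. As $\log(1/\delta)=O(\ell^3)$, the total depth is $O(\ell^2\cdot\ell^{5/2}\cdot\ell^3)$.

Return $e=\beta_{\tau_*}(\hat y^{(M)})$, whose entries are averages of slopes. It is within $2\eta B/\tau_*=\eps/2$ of $\beta_{\tau_*}(y_{\tau_*})$. Finally, $F(b-\beta_{\tau_*}(y_{\tau_*}))=Fb+y_{\tau_*}$ is within $\eps/2$ of $x^*$, and $F$ has norm $1$.
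\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{energy}}]
We prove the statement with an extra term $\ip zr$ in the objective, where $z$ is an input signal, by induction on the number of fairness terms.

\emph{No fairness terms.} Up to a constant, $U_{\rm en}(q)+\ip zr=\frac12\ip{q-b}{F(q-b)}$ with $b=q_0-z$. For a posterior cost, the optimality condition is $(I+\kappa L)r+\partial f(\theta,r)\ni b$. We apply Theorem~\ref{decouple} and return $\hat q=b-e$.

For a prior cost, let $f(\theta,x)=\max_{0\le t\le B}\{xt-g(\theta,t)\}$. This function is continuous and convex in $x$, with slopes in $[0,B]$. Let $(I+\kappa L)x^*+q^*=b$ with $q^*\in\partial f(\theta,x^*)$. By conjugacy, $x^*=F(b-q^*)$ is a subgradient of the constrained cost $C$ at $q^*$, so $q^*$ is optimal. We return $\hat q=e$. Then $0\le\hat q\le B$ and $\|F\hat q-Fq^*\|=\|F(b-e)-x^*\|\le\eps$.

\emph{Adding a term $B|\ip cr-t|$.} Let $r(\lambda)$ be the optimal posteriors without this term and with $z+\lambda c$ in place of $z$. Put $\nu(\lambda)=\ip c{r(\lambda)}-t$. Strong convexity in $r$ gives
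\begin{equation}\label{mono}
\|r(\lambda)-r(\lambda')\|^2\le(\lambda'-\lambda)\big(\nu(\lambda)-\nu(\lambda')\big).
\end{equation}
So $\nu$ is nonincreasing and $r(\cdot)$ is $1$-Lipschitz. The new optimum is $r^*=r(\lambda^*)$ for some $\lambda^*\in[-B,B]$ that satisfies $(\lambda-\lambda^*)\nu(\lambda^*)\le0$ for all $\lambda\in[-B,B]$. Set $\eta=\eps^2/(64B)$ and
\[
\mathcal I=\{\lambda^*\}\cup\{\lambda\in[-B,B]:|\nu(\lambda)|\le2\eta\}.
\]
By~\eqref{mono}, $\|r(\lambda)-r^*\|\le\sqrt{4B\eta}=\eps/4$ for $\lambda\in\mathcal I$. If $\lambda\in[-B,B]\setminus\mathcal I$, then $|\nu(\lambda)|>2\eta$, and all of $\mathcal I$ lies on the side of $\lambda$ given by the sign of $\nu(\lambda)$.

Start from $\lambda=0$ and $\rho=B$. The inductive network, one run of $F$ and a global mean give $\hat\nu$ with $|\hat\nu-\nu(\lambda)|\le\eta$. Make the continuous update
\[
\lambda\leftarrow\operatorname{clip}_{[-B,B]}\Big(\lambda+\frac\rho2\operatorname{clip}_{[-1,1]}(\hat\nu/\eta)\Big),\qquad\rho\leftarrow\rho/2 .
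\]
Before the outer clipping, the step has length exactly $\rho/2$ and points towards $\mathcal I$ if $\lambda\notin\mathcal I$. It has length at most $\rho/2$ if $\lambda\in\mathcal I$. In both cases the invariant $\operatorname{dist}(\lambda,\mathcal I)\le\rho$ is preserved. After $O(\log(B/\eps))$ updates, $\|r(\lambda)-r^*\|\le\eps/2$, and a last call with accuracy $\eps/2$ gives the output. Each fairness term thus multiplies the depth bound by $O(\log(B/\eps))$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{square}}]
The preceding induction used only strong convexity in $r$. It therefore suffices to minimize $U_{\rm sq}(q)+\ip z{Fq}+C(q)$, for $\|z\|_\infty\le kB$, at depth $O(\sqrt{\chi\kappa}\,\ell^9)$. Let $q^*$ be the minimizer.

We use the inner product $\ip q{q'}_F=\ip q{Fq'}$. With $K=1+2\kappa$, its norm satisfies $\|Fq\|\le\|q\|_F\le\sqrt K\|Fq\|$. The smooth part of the objective has gradient $G(q)=wF(q-q_0)+z$ in this inner product. Its linear part $wF$ is self-adjoint, with Rayleigh quotients $\ip w{(Fq)^2}/\ip q{Fq}\in[1/K,\chi]$. Put $\gamma=\sqrt{K/\chi}$ and
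\[
\Pi_1=(I+\gamma G)^{-1},\qquad\Pi_2(b)=\arg\min_q\big\{\tfrac12\|q-b\|_F^2+\gamma C(q)\big\}.
\]
By the spectral bounds, $2\Pi_1-I$ has Lipschitz constant at most $1-2/(\sqrt{\chi K}+1)$. The reflection $2\Pi_2-I$ of a proximal map is nonexpansive. So the Peaceman--Rachford map $(2\Pi_2-I)(2\Pi_1-I)$ contracts at the same rate. Its fixed point is $y^*=q^*+\gamma G(q^*)$, which has norm $2^{O(\ell)}$ and satisfies $\Pi_2(2\Pi_1y^*-y^*)=q^*$.

To evaluate $\Pi_1$, solve $(\kappa L+1+\gamma w)r=y+\gamma(wr_0-z)$ by Corollary~\ref{solver}, and use $\Pi_1y=y-\gamma(w(r-r_0)+z)$. The map $\Pi_2$ is the prior-cost base case of the preceding proof, which needs no bound on $b$. For any constant $c_0$, both maps can thus be evaluated at an argument $y$ with error $2^{-c_0\ell}(1+\|y\|_F)$, at depth $O(\ell^8)$.

Under the contraction, these errors accumulate by a factor of at most $\sqrt{\chi K}$. With $c_0$ large enough, $O(\sqrt{\chi\kappa}\,\ell)$ iterations from $0$ give $\|y-y^*\|_F\le\eps/2$. We return the computed value of $\Pi_2(2\Pi_1y-y)$. It lies in $[0,B]$ and is within $\eps$ of $q^*$ in $\|\cdot\|_F$.
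\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{lower}}]
Asymptotic notation refers to $\kappa\to\infty$, uniformly in $T$.

\emph{Step 1: the graph.} Let $N=2(T+2+\lceil\sqrt\kappa\rceil)$. For each $i$ modulo $N$, take hubs $H_i^\pm$, straight nodes $S_i^\pm$ and crossed nodes $X_i^\pm$. Join $S_i^\pm$ to $H_{i-1}^\pm$ and $H_i^\pm$, and join $X_i^\pm$ to $H_{i-1}^\pm$ and $H_i^\mp$, all with unit weights. Give each hub a loop of weight $\kappa-4$, so that its degree is $\kappa$. We call this component the ring. Add one node $o$ that has only a loop, whose weight is chosen in Step~3.

The protected group consists of the straight nodes and $o$. So $\phi=(2N+1)/(6N+1)=\frac13+o(1)$, $c=\phi-1_{\mathcal S}$ and $t=0$.

Swapping all signs $\pm$ is an automorphism, which splits signals into even and odd parts. Let $H_i,S_i,X_i$ denote the odd signals equal to $\pm1$ on the respective pair and $0$ elsewhere. The original priors will be $q_0=\rho+\eta H_0$, with a constant $\rho$ and $\eta=\kappa^{-3}$.

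\emph{Step 2: filters cannot carry odd signals far.} Put $Y_i=S_i-X_i+S_{i+1}+X_{i+1}$. Direct computation gives
\[
PH_i=(1-4/\kappa)H_i+\tfrac12Y_i,\qquad PY_i=(4/\kappa)H_i .
\]
The planes spanned by $H_i$ and $Y_i$ are invariant and mutually orthogonal. On odd signals orthogonal to all of them, $P$ vanishes.

Say that an odd signal has radius $j$ if it is a combination of the $H_i$ with $|i|\le j$ and the $S_i,X_i$ with $-j\le i\le j+1$. Such a signal is orthogonal to all planes except those with $|i|\le j+1$. Any function of $P$ therefore maps it to a signal of radius $j+1$.

Filters preserve even signals, global means are even, and row-wise maps preserve equality of the two rows of a pair. The odd parts of the input features have radius $0$. Hence the odd part of the output has radius $T$, and
\begin{equation}\label{blind}
\hat q[S_{T+2}^+]=\hat q[S_{T+2}^-].
\end{equation}

\emph{Step 3: the optimum for $\eta=0$.} Consider ring signals that are constant on straight nodes, on crossed nodes and on hubs, written as triples in this order. Among these, $L$ has eigenvectors $(1,1,1)$, $(1,-1,0)$ and $(1,1,-4/\kappa)$, with eigenvalues $0$, $1$ and $1+4/\kappa$. Expanding $\iota=(1,0,0)$ in this basis gives, entrywise,
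\[
F\iota=O(1/\kappa),\qquad\xi:=(F-F^2)\iota=(\iota+o(1))/\kappa .
\]
Let $\xi_S$ be the value of $\xi$ on straight nodes, and put $\rho=(\phi-\xi_S)/2=\frac16+o(1)$. Define $\bar q=\iota/2$ on the ring and $\bar q[o]=\rho+(1-\phi)/2=\frac12+o(1)$.

With multiplier $\frac12$, the gradient of the Lagrangian is $F(F(q-q_0)+c/2)$. For $q=\bar q$ and $q_0=\rho$, it vanishes at $o$ and equals $(\xi_S-\xi)/2$ on the ring. So it is zero on straight nodes and at least $1/(3\kappa)$ on the other ring nodes.

The ring contributes $2N(\phi-o(1))$ to $\sum_vD[v,v]\,c[v]\,(F\bar q)[v]$. The node $o$ contributes its loop weight times $(\phi-1)\bar q[o]$. Choose this weight so that the sum is zero; it is $\Theta(N)$. Then $\bar q$ satisfies parity exactly, and the sum of all degrees is $O(\kappa N)$.

\emph{Step 4: the optimum carries the odd perturbation far.} Let $\alpha$ minimize $\|F(\sum_i\alpha_iS_i-\eta H_0)\|^2$. Rescale the inner product so that $H_i$ has squared norm $\kappa$ and $S_i,X_i$ have squared norm $2$. In the orthonormal basis $H_i/\sqrt\kappa,\ Y_i/\sqrt8$ of the $i$th plane,
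\[
I+\kappa L=\begin{pmatrix}5&-\sqrt{2\kappa}\\-\sqrt{2\kappa}&1+\kappa\end{pmatrix},\qquad
(F^2)_{YY}=\frac{2\kappa+25}{(3\kappa+5)^2},\qquad(F^2)_{HY}=\frac{\sqrt{2\kappa}\,(\kappa+6)}{(3\kappa+5)^2}.
\]
On odd signals orthogonal to the planes, $F=(1+\kappa)^{-1}I$. The coordinate of $\sum_j\alpha_jS_j$ along $Y_i/\sqrt8$ is $(\alpha_i+\alpha_{i+1})/\sqrt2$. Put $\gamma=(F^2)_{YY}-(1+\kappa)^{-2}\sim2/(9\kappa)$. Up to an additive constant and the factor $\gamma/2$, the function minimized by $\alpha$ is
\[
\omega\sum_i\alpha_i^2+\sum_i(\alpha_i+\alpha_{i+1})^2-2\zeta(\alpha_0+\alpha_1),
\]
where
\[
\omega=\frac4{\gamma(1+\kappa)^2}\sim\frac{18}\kappa,\qquad\zeta=\frac{\eta\sqrt{2\kappa}\,(F^2)_{HY}}\gamma\sim\kappa^{-2}.
\]
Its stationarity conditions say that $(2+\omega)\alpha_i+\alpha_{i-1}+\alpha_{i+1}$ equals $\zeta$ for $i\in\{0,1\}$ and $0$ otherwise. Define $\vartheta>0$ by $2\cosh\vartheta=2+\omega$, so that $4/\sqrt\kappa\le\vartheta\le5/\sqrt\kappa$. Put $\sigma_i=\sinh\big(\vartheta(\frac{N+1}2-i)\big)$. Since $N$ is even, substitution shows that
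\[
\alpha_i=(-1)^{i+1}\frac{\zeta\,\sigma_i}{\sigma_0+\sigma_1},\qquad1\le i\le N .
\]
Thus $|\alpha_i|\le\zeta$ for all $i$. By the choice of $N$, also $|\alpha_{T+2}|\ge0.4\,\zeta e^{-\vartheta(T+2)}$.

We claim that $q^*=\bar q+\sum_i\alpha_iS_i$ is optimal for $q_0=\rho+\eta H_0$. It lies in $[0,1]$, and it satisfies parity because $c$ is even. The gradient of the Lagrangian differs from that of Step~3 by $F^2(\sum_i\alpha_iS_i-\eta H_0)$. This odd signal vanishes at $o$, vanishes on straight nodes by the choice of $\alpha$, and is $O(\kappa^{-2})$ everywhere. So the gradient is zero wherever $0<q^*<1$, and positive at the remaining nodes, where $q^*=0$. As the multiplier lies in $[-1,1]$, these are the optimality conditions of~\eqref{objective}.

\emph{Step 5: the error.} By~\eqref{blind}, $\hat q$ differs from $q^*$ by at least $|\alpha_{T+2}|$ at one of the nodes $S_{T+2}^\pm$. These nodes have $\pi=\Omega(1/(\kappa N))$, and $N=O(\sqrt\kappa\,e^{T/\sqrt\kappa})$. Therefore
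\[
\|F\hat q-r^*\|\ge\frac{\|\hat q-q^*\|}{1+2\kappa}=\Omega\big(\kappa^{-15/4}e^{-5.5\,T/\sqrt\kappa}\big),
\]
which exceeds $\kappa^{-4}e^{-6T/\sqrt\kappa}$ for large $\kappa$. If $\eps\le\kappa^{-5}$, then $\kappa^{-4}\ge\eps^{4/5}$, so error at most $\eps$ forces $6T/\sqrt\kappa\ge\frac15\ln(1/\eps)$.
\end{proof}

\end{document}
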